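# How Unfair Can a Local Minimum of MMD-based Fair PCA Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD-based fair PCA searches the Stiefel manifold for a projection $\mathbb R^p\to\mathbb R^d$ under which two protected groups have the same distribution. Its convergence theory delivers a local minimizer of the maximum mean discrepancy (MMD), and leaves the fairness of that point as an assumption. We determine how unfair such a point can be, for arbitrary normalized data with bounded second moments. A monotonicity condition on the spectral density characterizes the smooth mixtures of RBF kernels for which all local minimizers become fair as $p\to\infty$. Every bounded mixture, including the RBF kernel itself, violates it. Integrating the RBF kernel over large bandwidths repairs this: the worst local minimum of $\mathrm{MMD}^2$ then has the exact order $p^{-(d+2)/(d+1)}$, and the penalty method becomes approximately fair from any initialization. Finally, the worst-case global minimum is $p^{-2}$ up to logarithmic factors, whereas a random projection cannot guarantee better than $p^{-1}$.

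## 1 Introduction

A representation that is distributed identically across protected groups makes every downstream classifier satisfy demographic parity. Olfat and Aswani (2019) brought this goal to principal component analysis (PCA) by matching means and covariances. Lee et al. (2022) proposed MbF-PCA, which matches entire distributions through the constraint $h(V)=0$. Here $h(V)$ is the squared MMD between the two groups after projection by the loading matrix $V$.

Their Theorem 1 concerns the limit points of a Riemannian penalty method, REPMS. Under a locality assumption, it states that (A) a limit point is a local minimizer of $h$, and (B) *if it is fair*, then it is a local solution of fair PCA. They also expect feasibility to be a mild assumption in high dimensions. This raises a question: **how large can $h$ be at a local minimizer when $p$ is large?**

An example shows what can go wrong. Take the groups $\mathcal N(\pm4e_1,\mathrm{diag}(2,1,\dots,1))$, with $d=1$ and the RBF kernel of bandwidth $1$. Writing $a=V^\top e_1$,
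$$h(V)=\frac{2}{\sqrt{3+2a^2}}\Big(1-e^{-32a^2/(3+2a^2)}\Big).$$
Every direction orthogonal to $e_1$ is exactly fair. Yet $h$ decreases in $a^2$ near $a^2=1$, so the most discriminating direction is a local minimizer for every $p$. The RBF kernel rewards a projection for spreading the data out.

The contributions of this paper are the following.

- We characterize the kernels whose local minimizers are asymptotically fair on all normalized data. For every other kernel in our class, vanilla PCA can trap REPMS although an exactly fair projection exists. See Section 3.
- For an integrated RBF kernel, we find the exact order of the worst local minimum, and deduce a global fairness guarantee for REPMS. See Sections 4 and 6.
- We determine, up to logarithmic factors, the tolerance at which fair PCA is always feasible on normalized data. See Section 5.

All proofs are in the supplementary material (SP).

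## 2 Preliminaries

### 2.1 Notations

Let $P_0,P_1$ be the distributions of the two groups on $\mathbb R^p$. They may be empirical distributions. For $V$ in the Stiefel manifold $St(p,d)=\{V\in\mathbb R^{p\times d}:V^\top V=I_d\}$, let $Q_s$ be the law of $V^\top X$ when $X\sim P_s$. With $\Sigma$ the covariance of the pooled data, MbF-PCA minimizes $f(V)=-\langle\Sigma,VV^\top\rangle$ subject to $h(V)=0$. As in Lee et al. (2022), $V$ is **$\tau$-approximate fair** if $h(V)\le\tau$.

**Assumption 1.** For a fixed $\lambda>1$, we have $\mathbb E_{P_s}[XX^\top]\preceq\lambda I_p$ for $s=0,1$.

**Definition 1.** The pair $(P_0,P_1)$ is **normalized** if it satisfies Assumption 1 and $|X|^2=p$ almost surely in both groups.

We assume no independence, symmetry or tail condition, and no relation between the groups. Some control of norms is necessary, since uniform distributions on concentric spheres of different radii have no fair projection. Theorem 2 relaxes exact normalization.

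Throughout, $d$ is fixed. The positive constants $c,C$ depend only on $d$, $\lambda$ and the kernel.

### 2.2 MMD with mixed bandwidths

Let $\mathrm{MMD}_t$ be the MMD of the RBF kernel $e^{-|z-z'|^2/2t^2}$. For a nonzero measure $\xi$ on $(0,\infty)$ with $\int(t^{-2}+t^{-4})\,\xi(dt)<\infty$, set
$$h(V)=\int \mathrm{MMD}_t^2(Q_0,Q_1)\,\xi(dt).$$
This is the squared MMD of the kernel $\kappa(z)+\kappa(z')-\kappa(z-z')$, where $\kappa(z)=\int(1-e^{-|z|^2/2t^2})\,\xi(dt)$ (see Sejdinovic et al. 2013). The kernel is bounded exactly when $\xi$ is finite. That case covers the RBF, rational quadratic and inverse multiquadric discrepancies.

Let $F(\omega)=\int e^{i\omega\cdot z}\,d(Q_0-Q_1)$. By the Fourier representation of the RBF kernel,
$$h(V)=\|F\|_w^2:=\int_{\mathbb R^d}|F|^2w\,d\omega,\qquad w=\int w_t\,\xi(dt),\qquad w_t(\omega)=\Big(\frac{t^2}{2\pi}\Big)^{d/2}e^{-t^2|\omega|^2/2}.$$
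The spectral density $w$ is radial, and $w(y)$ denotes its value at radius $y$. We write $m_j=\int|\omega|^jw\,d\omega$. Both $m_2$ and $m_4$ are finite.

### 2.3 Stable points

We call $U\in\mathbb R^{p\times d}$ *horizontal* at $V$ if $V^\top U=0$. Hessians are Riemannian, for the embedded metric (Absil, Mahony, and Sepulchre 2008).

**Definition 2.** For $\eta\ge0$, the point $V$ is **$\eta$-stable** for a $C^2$ function $\mathcal Q$ if $\mathrm{Hess}\,\mathcal Q(V)[U,U]\ge-\eta\|U\|_F^2$ for all horizontal $U$.

Every local minimizer is $0$-stable.

## 3 Which kernels have fair local minimizers?

Define the worst local minimum
$$W_p=\sup\{h(V):\ (P_0,P_1)\text{ is normalized and }V\text{ is a local minimizer of }h\}.$$

**Theorem 1.** *Let $g(y)=y^de^{-y^2}w(y)$ for $y>0$.*

*(A) If $g$ is non-increasing, then $W_p\to0$ as $p\to\infty$.*

*(B) Otherwise, for all large $p$ there is a normalized pair that has an exactly fair projection, and whose vanilla PCA solution $V_0$ has the following properties:*

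- *$h(V_0)\ge c$;*
- *$V_0$ is a local minimizer of $h$, and of $f+\rho h$ for every $\rho\ge0$, strictly up to rotations $V\mapsto VO$.*

*Every bounded kernel of Section 2.2 falls under (B). For the RBF kernel, (B) also holds when the bandwidth is the median pairwise distance after vanilla PCA.*

The last case is the kernel used by Lee et al. (2022). Started at $V_0$, REPMS never moves, however large its penalty becomes.

The function $g$ has a simple origin. On average, a small random rotation of $V$ shrinks the projected data and adds isotropic noise. This is an Ornstein–Uhlenbeck step, and it is the same for both groups when the data are normalized. Monotonicity of $g$ says that such a step cannot increase the MMD.

## 4 Sharp rate for the integrated RBF kernel

**Definition 3.** The **integrated RBF kernel** with base bandwidth $\sigma>0$ is given by $\xi(dt)=\mathbf 1_{t\ge\sigma}\,dt$. Explicitly,
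$$\kappa(z)=\sqrt{\pi/2}\;|z|\,\mathrm{erf}\Big(\frac{|z|}{\sqrt2\sigma}\Big)-\sigma\big(1-e^{-|z|^2/2\sigma^2}\big).$$

This is a smoothed energy distance, computed from the same pairwise distances as the RBF MMD. It also controls the original fairness metric. Indeed, $w_{t'}\ge2^{-d}w_t$ for $t/2\le t'\le t$, so
$$\mathrm{MMD}_t^2(Q_0,Q_1)\le 2^{d+1}h(V)/t\qquad\text{for every }t\ge2\sigma.\tag{1}$$

To go beyond normalized data, for a symmetric matrix $0\preceq A\preceq I_p$ let
$$\delta(A)=\inf_{R\ge0}\ \sum_{s=0}^1\mathbb E_{P_s}\big|X^\top AX-R\big|.$$

**Theorem 2.** *Use the integrated RBF kernel, and let Assumption 1 hold. Let $0\preceq A\preceq I_p$, $r=\operatorname{tr}A>0$ and $\delta=\delta(A)$. Every $V$ that is $\eta$-stable for $h$ satisfies the following.*

*(A)* $\ h(V)\le 2d\eta+C\big(r^{-(d+2)/(d+1)}+\delta^2/r^2\big).$

*(B) If $r\ge2d$, then, with explicit constants,*
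$$h(V)\le2d\eta+\frac{32\lambda d}{\sigma r}+\frac{16d(d+2)}{3\sigma^3}\cdot\frac{(\delta+4\lambda d)^2}{r^2}.$$

For normalized data, take $A=I_p$, so that $r=p$ and $\delta=0$. If $r$ of the features take values in $\{\pm1\}$, then the projection onto those coordinates has $\delta=0$, and the other features need no normalization. The term $\delta^2/r^2$ is unavoidable even for global minimizers (Section E of the SP).

The exponent in (A) cannot be improved.

**Theorem 3.** *For the integrated RBF kernel and all large $p$,*
$$c\,p^{-\frac{d+2}{d+1}}\le W_p\le C\,p^{-\frac{d+2}{d+1}}.$$
*The lower bound is attained by finite datasets.*

Thus the worst local minimum has order $p^{-3/2}$ for one principal component, and $p^{-4/3}$ for two.

## 5 Feasibility of fair PCA

We next turn to the smallest tolerance for which the problem is always feasible.

**Theorem 4.** *Use either the integrated RBF kernel or an RBF kernel of fixed bandwidth, and let $p$ be large.*

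*(A) Every normalized pair has a projection with $h(V)\le C(\log p)^{2d}/p^2$.*

*(B) There is a normalized pair with $h(V)\ge c/p^2$ for every $V$. For the same pair, a uniformly random $V$ has $\mathbb E\,h(V)\ge c/p$.*

The projection in (A) can be found by local optimization. For the integrated kernel, we show that *every* local minimizer of
$$h(V)+\frac{8\lambda m_2}{p}\sum_{s=0}^1\mathbb E_{Q_s}\log\Big(1+\frac{e^{|Z|^2/4}}{p}\Big)\tag{2}$$
satisfies the bound. The added term penalizes heavy projected tails.

The worst-case values over normalized pairs are therefore as follows.

| Projection | Kernel | Worst-case $\mathrm{MMD}^2$ |
|---|---|---|
| Local minimizer | RBF | $\Theta(1)$ |
| Random (in expectation) | RBF or integrated | $\Omega(p^{-1})$ |
| Local minimizer | Integrated | $\Theta(p^{-(d+2)/(d+1)})$ |
| Global minimizer | RBF or integrated | $p^{-2}$, up to a factor $C(\log p)^{2d}$ |

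Theorem 4 also has a consequence for a single distribution. Take $P_1$ uniform on the sphere of radius $\sqrt p$. For $p\ge d+4$, its $d$-dimensional marginals are within $2(d+3)/(p-d-3)$ of $\mathcal N(0,I_d)$ in variation norm (Diaconis and Freedman 1987). This norm dominates $\mathrm{MMD}_t$, so the triangle inequality gives the following.

**Corollary 4.1.** *Fix $t>0$. If $|X|^2=p$ almost surely and $\mathbb E[XX^\top]\preceq\lambda I_p$, then some marginal $V^\top X$ is within $C(\log p)^d/p$ of $\mathcal N(0,I_d)$ in $\mathrm{MMD}_t$.*

## 6 REPMS, with a global fairness guarantee

In round $k$, Algorithm 1 of Lee et al. (2022) approximately minimizes $f+\rho_kh$ to obtain $V_{k+1}$. If $h(V_{k+1})>\tau$, it sets $\rho_{k+1}=\min(\theta_\rho\rho_k,\rho_{\max})$, where $\theta_\rho>1$. Otherwise it keeps the penalty unchanged.

**Theorem 5.** *In the setting of Theorem 2, let $\tau_*$ be the bound in part (A) with $\eta=0$. Suppose that $\tau\ge2\tau_*$, that $\rho_0\le\bar\rho:=4d(2\lambda+1)/\tau\le\rho_{\max}$, and that each $V_{k+1}$ is $1$-stable for $f+\rho_kh$. Then, from any initialization, at most $\lceil\log(\bar\rho/\rho_0)/\log\theta_\rho\rceil$ rounds produce an iterate that is not $\tau$-approximate fair.*

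This differs from the earlier guarantees in two ways.

- Approximate fairness is a conclusion, and feasibility is not assumed.
- The locality assumption is replaced by a checkable eigenvalue condition. Second-order Riemannian trust-region methods reach such points in finitely many steps under standard smoothness conditions (Boumal, Absil, and Cartis 2019).

By Theorem 1(B), the RBF kernel admits no such statement with $\tau_*\to0$.

## 7 Related Work

### 7.1 Fair PCA

Kleindessner et al. (2023) and Lee et al. (2023) observe that exact matching of distributions, or even of covariances, can be infeasible. They replace it with tractable conditions on the first two moments. We keep the distributional constraint and quantify how nearly it can be met. We are not aware of an earlier dimension-dependent bound on the local minima of this constraint.

### 7.2 Landscapes of kernel discrepancies

Alon, Globerson, and Wiesel (2021) prove that the MMD has a benign landscape for several Gaussian parametric models. Logarajah, Knoblauch, and Sharrock (2026) study the landscape over weighted particles. Boufadène and Vialard (2023) use a heat flow to exclude local minima of the Coulomb discrepancy in Wasserstein space. In our setting the data are arbitrary, and they move only through one common orthogonal projection.

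Ruan, Liu, and Jordan (2021) show that the choice of kernel can remove bad stationary points in feature selection. The failure of the RBF MMD to contract under shrinking, in contrast to energy distances, is known in distributional reinforcement learning (Nguyen-Tang, Gupta, and Venkatesh 2021; see also Debes and Tuytelaars 2026).

Two of our proof ideas have precedents. Bounding a local optimum by averaging its optimality conditions appears in Grover (1992) and Mei et al. (2017). Seeking negative curvature in directions that the Jacobian does not see appears in the Hessian descent of Montanari and Subag (2023) for random equations.

### 7.3 Marginals in high dimensions

Typical marginals of normalized data are nearly Gaussian (Sudakov 1978; Diaconis and Freedman 1984). Meckes (2012) and Reeves (2017) give multivariate rates. Meckes also uses the link between infinitesimal rotations and the Ornstein–Uhlenbeck generator. These results concern most projections, so they do not constrain local minimizers.

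Rates near $1/p$ are known for typical one-dimensional marginals under independence and fourth moments (Klartag and Sodin 2012). They are also known for symmetric isotropic vectors under a second-order correlation condition (Bobkov, Chistyakov, and Götze 2020). Both results hold in the stronger Kolmogorov distance. Corollary 4.1 needs neither hypothesis, because it selects the marginal and uses a smooth metric.

## 8 Conclusion and Future Works

On high-dimensional normalized data, the kernel decides whether local optimization of the MMD guarantees approximate fairness. The RBF kernel gives no such guarantee, while its integral over bandwidths gives one with a sharp rate. Our results bound unfairness only, and do not compare the explained variance of a local solution with that of the best fair projection. That comparison remains open, as do the logarithmic factor in Theorem 4 and sharp rates when $d$ grows with $p$.

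---

# Supplementary Material

## A Lemmas

Assumption 1 is in force. Write $\nu=P_0-P_1$ and $\mu=P_0+P_1$. Inside integrals over $x$, write $z=V^\top x$. Since $\nu$ has total mass zero,
$$|F(\omega)|\le\int|\omega\cdot z|\,d\mu\le2\sqrt\lambda\,|\omega|,\qquad h\le4\lambda m_2.\tag{3}$$
The first two derivatives of $|F(\omega)|^2$ in $V$ are locally bounded by a multiple of $|\omega|^2+|\omega|^3$. Hence $h$ is $C^2$, and we may differentiate under the integral.

The *witness function* at $V$ is
$$\varphi(z)=\mathrm{Re}\int(e^{i\omega\cdot z}-1)\,\overline{F(\omega)}\,w\,d\omega.$$
By Cauchy–Schwarz,
$$|\nabla\varphi|\le\sqrt{m_2h},\qquad \|\nabla^2\varphi\|\le\sqrt{m_4h},\qquad|\Delta\varphi|\le\sqrt{m_4h}.\tag{4}$$
With $v(\omega)=\int xe^{i\omega\cdot z}\,d\nu\in\mathbb C^p$, define
$$G=\mathrm{Re}\int|\omega|^2vv^*\,w\,d\omega,\qquad H=\int\Delta\varphi(z)\,xx^\top d\nu,\qquad D=\int z\cdot\nabla\varphi(z)\,d\nu.$$

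**Lemma 1.** *For horizontal $U$, let $JU(\omega)=i\int(\omega\cdot U^\top x)e^{i\omega\cdot z}d\nu$. The derivative of $h$ along $U$ is $2\int x^\top U\nabla\varphi\,d\nu$, and*
$$\tfrac12\mathrm{Hess}\,h[U,U]=\|JU\|_w^2+\int\big(x^\top U\,\nabla^2\varphi\,U^\top x-z^\top U^\top U\,\nabla\varphi\big)\,d\nu.\tag{5}$$
*In particular, for every $u\in\mathbb R^p$ with $V^\top u=0$,*
$$\tfrac12\sum_{l=1}^d\mathrm{Hess}\,h[ue_l^\top,ue_l^\top]=u^\top(G+H-DI_p)\,u.\tag{6}$$

*Proof.* Let $S=(U^\top U)^{1/2}$. The geodesic with initial velocity $U$ is $\vartheta\mapsto V\cos(\vartheta S)+US^{-1}\sin(\vartheta S)$, read as a power series. Its initial acceleration is $-VU^\top U$. Along it, at $\vartheta=0$, we have $F'=JU$ and
$$F''=\int\big(-(\omega\cdot U^\top x)^2-i\,\omega\cdot U^\top Uz\big)e^{i\omega\cdot z}\,d\nu.$$
Now use $h'=2\,\mathrm{Re}\langle F',F\rangle_w$, $\frac12h''=\|F'\|_w^2+\mathrm{Re}\langle F'',F\rangle_w$ and Fubini's theorem. Summing (5) over $U=ue_l^\top$ gives (6). ∎

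Both $f$ and $h$ are invariant under $V\mapsto VO$ for orthogonal $O$. They are therefore functions on the Grassmannian, whose tangent vectors are the horizontal $U$. So a point with zero derivative and positive definite Hessian on horizontal vectors is a local minimizer, strictly up to rotations.

**Lemma 2.** *The matrix $M=\int(\nabla^2\varphi-\nabla\varphi\,z^\top)\,d\nu$ is symmetric, and*
$$M_{jl}=\int|F|^2\Big(\tfrac12\partial_l(\omega_jw)-\omega_j\omega_lw\Big)d\omega,\qquad \operatorname{tr}M=-\int|F|^2b\,d\omega,\tag{7}$$
*where $b(\omega)=-\frac12|\omega|^{1-d}e^{|\omega|^2}g'(|\omega|)$. Moreover, $\int\Delta\varphi\,d\nu\le0$. For the integrated RBF kernel, $D\ge h/2$.*

*Proof.* Fubini's theorem gives $\int\nabla^2\varphi\,d\nu=-\int\omega\omega^\top|F|^2w$, whose trace is non-positive. It also gives
$$\int z_l\,\partial_j\varphi\,d\nu=\mathrm{Re}\int\omega_j(\partial_lF)\overline F\,w=-\tfrac12\int|F|^2\,\partial_l(\omega_jw).$$
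To justify the last step, integrate by parts for each $w_t$, and then integrate over $\xi$. This is allowed by (3) and
$$\iint|\omega|^2|\partial_l(\omega_jw_t)|\,d\omega\,\xi(dt)\le C\int t^{-2}\xi(dt)<\infty.\tag{8}$$
This proves the formula for $M$, which is symmetric because $w$ is radial. Differentiating $g$ shows that $b=|\omega|^2w-\frac12\mathrm{div}(\omega w)$, which gives the trace.

For the integrated kernel,
$$y^{d+1}w(y)=(2\pi)^{-d/2}\int_{\sigma y}^\infty u^de^{-u^2/2}\,du$$
is decreasing in $y$. Hence $\mathrm{div}(\omega w)\le-w$, and $D=-\frac12\int|F|^2\mathrm{div}(\omega w)\ge h/2$. ∎

The matrix $G\succeq0$ works against negative curvature in (6). The next lemma removes most of its trace by discarding a few directions. For a finite-dimensional space $\mathcal S$ of bounded measurable real functions on $\mathbb R^d$, let
$$\mathcal E(\mathcal S)=\int\Big(\min_{q\in\mathcal S+i\mathcal S}\int|e^{i\omega\cdot z}-q(z)|^2d\mu\Big)|\omega|^2w\,d\omega.$$

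**Lemma 3.** *We have $\operatorname{tr}G\le4\lambda m_2$ and $\|H\|\le2\lambda\sqrt{m_4h}$. If $\dim\mathcal S\le k$, then there is an orthogonal projection $\Pi$ with $\Pi V=0$ and $\operatorname{rank}(I-\Pi)\le d+k$ such that, for all $0\preceq A\preceq I$,*
$$\operatorname{tr}\big(\Pi A\Pi\,(G+H)\big)\le2\lambda\,\mathcal E(\mathcal S)+\big(\delta(A)+4\lambda(d+k)\big)\sqrt{m_4h}.$$

*Proof.* We have $|\nu|\le\mu$ and $\int xx^\top d\mu\preceq2\lambda I$. Together with (4), this bounds $\|H\|$. Testing against unit vectors and applying Cauchy–Schwarz, we also get
$$\Big|\int x\,\zeta\,d\nu\Big|^2\le2\lambda\int|\zeta|^2d\mu\qquad\text{for all complex }\zeta\in L^2(\mu).\tag{9}$$
The choice $\zeta=e^{i\omega\cdot z}$ bounds $\operatorname{tr}G$.

Let $\Pi$ project onto the orthogonal complement of the columns of $V$ and the vectors $\int x\,q(z)\,d\nu$, $q\in\mathcal S$. Then $\Pi v(\omega)=\Pi\int x\,(e^{i\omega\cdot z}-q)\,d\nu$ for every $q\in\mathcal S+i\mathcal S$. By (9),
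$$\operatorname{tr}(\Pi A\Pi G)\le\operatorname{tr}(\Pi G\Pi)=\int|\Pi v|^2|\omega|^2w\le2\lambda\,\mathcal E(\mathcal S).$$

Next, the matrix $H-\Pi H\Pi=(I-\Pi)H+\Pi H(I-\Pi)$ has nuclear norm at most $2(d+k)\|H\|$. Hence
$$\operatorname{tr}(\Pi A\Pi H)\le\operatorname{tr}(AH)+4\lambda(d+k)\sqrt{m_4h}.$$
Finally, for any $R\ge0$,
$$\operatorname{tr}(AH)=R\int\Delta\varphi\,d\nu+\int(x^\top Ax-R)\,\Delta\varphi\,d\nu.$$
The first term is non-positive by Lemma 2. Bounding the second by (4) and optimizing over $R$ gives $\operatorname{tr}(AH)\le\delta(A)\sqrt{m_4h}$. ∎

**Lemma 4.** *For the integrated RBF kernel, the following hold at every $V$.*

*(A) For $L\in\{1,2,4,\dots\}$, there is a space $\mathcal S$ with $\dim\mathcal S\le CL^d$ and $\mathcal E(\mathcal S)\le C/L^2$.*

*(B) For large $p$, there is a space $\mathcal S$ with $\dim\mathcal S\le C(\log p)^d$ and $\mathcal E(\mathcal S)\le m_2\,\mu(|z|^2>4\log p)+1/p$.*

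*Proof.* For $j\ge1$, the formula for Gaussian moments gives
$$m_{2j}=\frac{d(d+2)\cdots(d+2j-2)}{(2j-1)\,\sigma^{2j-1}}\le C^j\,j!.\tag{10}$$

(A) Consider the regions $\Omega_0=\{|z|\le1\}$ and $\Omega_j=\{2^{j-1}<|z|\le2^j\}$ for $1\le j\le\log_2L$. Cut $\Omega_j$ into cells by a grid of side $\ell_j=(2^j/L)^{1/2}\le1$. This gives at most $C(2^jL)^{d/2}$ cells in $\Omega_j$, and at most $CL^d$ in total. Let $\mathcal S$ consist of the functions that are affine on each cell and vanish for $|z|>L$.

On a cell of $\Omega_j$, the first-order Taylor polynomial of $e^{i\omega\cdot z}$ has squared error at most
$$C|\omega|^4\ell_j^4\le C|\omega|^4(1+|z|^2)/L^2.$$
For $|z|>L$, the squared error is $1\le|z|^2/L^2$. Since $\int(1+|z|^2)\,d\mu\le2+2d\lambda$, we get $\mathcal E(\mathcal S)\le C(m_2+m_6)/L^2$.

(B) Let $L^2=4\log p$. Let $\mathcal S$ consist of the polynomials of degree less than $K$, multiplied by $\mathbf 1_{|z|\le L}$. Its dimension is at most $K^d$. On the ball, the Taylor error is at most $(|\omega|L)^K/K!$. Therefore
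$$\mathcal E(\mathcal S)\le m_2\,\mu(|z|>L)+2L^{2K}m_{2K+2}/(K!)^2.$$
By (10), the last term is at most $(CL^2/K)^K$. This is at most $1/p$ for $K=\lceil C'\log p\rceil$ with $C'$ large. ∎

## B Proof of Theorem 1

### B.1 Part (A)

Let $V$ be a local minimizer for a normalized pair. Taking the trace of (6) over the orthogonal complement of $V$ gives
$$(p-d)D\le\operatorname{tr}G+\operatorname{tr}H+d\|H\|.$$
Normalization gives $\operatorname{tr}H=p\int\Delta\varphi\,d\nu$. By (3), (4) and Lemma 3, the quantities $|D|$, $\operatorname{tr}G$ and $\|H\|$ are at most $C$. Hence, by (7),
$$p\int|F|^2b=p\Big(D-\int\Delta\varphi\,d\nu\Big)\le C.$$

Since $g$ is non-increasing, $b\ge0$. The function $w(y)$ is a Laplace transform in $y^2$, so $g$ is real analytic on $(0,\infty)$. It is not constant, because $m_2<\infty$. Thus $b>0$ almost everywhere.

For any $\beta>0$, split the integral defining $h$ according to whether $b\ge\beta w$. Using (3), we obtain
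$$W_p\le\frac{C}{\beta p}+4\lambda\int_{\{b<\beta w\}}|\omega|^2w\,d\omega.$$
Let $p\to\infty$ and then $\beta\to0$. The last integral tends to zero by dominated convergence. ∎

### B.2 Part (B)

***A signed measure with $M\succ0$.*** As $g$ is not non-increasing, $b<0$ on an open annulus. Choose a nonzero smooth real function $\chi$ that is invariant under signed permutations of the coordinates, with compact support in this annulus and away from the coordinate hyperplanes. There is a real odd Schwartz function $q$ with
$$\int e^{i\omega\cdot z}q(z)\,dz=i\,\mathrm{sgn}(\omega_1)\chi(\omega).$$
For $|F|^2=\chi^2$, the matrix in (7) is a multiple of $I_d$ by symmetry. Its trace is $-\int\chi^2b>0$.

Let $\tilde q=q\,\mathbf 1_{|z|\le R_0}$. It is odd, so its Fourier transform is bounded by $|\omega|\int|z||q|$ uniformly in $R_0$. By (8) and dominated convergence, we can fix $R_0$ so that the matrix $\tilde M$ associated with $\tilde q$ by (7) is positive definite.

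***The data.*** Let $\Gamma$ be the uniform distribution on the centered ball of $\mathbb R^d$ that has covariance $\frac{1+\lambda}2I_d$. For small $\varepsilon>0$, let $Z_0$ have law
$$\Big(1-\varepsilon\int\tilde q_+\Big)\Gamma+\varepsilon\,\tilde q_+\,dz,$$
and let $Z_1$ have the law of $-Z_0$. The two laws differ by $\varepsilon\tilde q\,dz$, and they have a common second moment matrix $S_Z$. Fix $\varepsilon$ so small that $S_Z\prec\lambda I_d$ and $\mathrm{Cov}(Z_0)\succ I_d$.

Let $\Theta$ be independent of $Z_s$ and uniform on $\{\pm e_1,\dots,\pm e_{p-d}\}$. For large $p$, let $P_s$ be the law of
$$X_s=\big(Z_s,\ \sqrt{p-|Z_s|^2}\,\Theta\big).$$
Its second moment matrix is block diagonal, with blocks $S_Z$ and $\frac{p-\operatorname{tr}S_Z}{p-d}I\prec I$. So the pair is normalized. The pooled covariance is also block diagonal, with first block $\succ I_d$ and the same second block. Hence $V_0=[I_d;0]$ is the minimizer of $f$, uniquely up to rotations.

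The last $p-d$ coordinates have the same law in both groups. Any $V$ supported on them is therefore exactly fair. On the other hand, $h(V_0)$ is positive and does not depend on $p$.

***Local minimality.*** A horizontal vector at $V_0$ has the form $U=[0;B]$. Since $\mathbb E\Theta=0$, both $JU$ and the derivative of $h$ along $U$ vanish. By (5),
$$\tfrac12\mathrm{Hess}\,h[U,U]=\operatorname{tr}(B^\top B\,M_p),\qquad M_p=\int\Big(\frac{p-|z|^2}{p-d}\nabla^2\varphi-\nabla\varphi\,z^\top\Big)d\nu.$$
As $p\to\infty$, we have $M_p\to\varepsilon^2\tilde M\succ0$. So for large $p$, the point $V_0$ is a local minimizer of $h$, strictly up to rotations. Since it also minimizes $f$, the same holds for $f+\rho h$.

***Bounded kernels.*** If $\xi$ is finite, then $\int w<\infty$, and so $\int_0^1g(y)\,dy/y<\infty$. This is impossible for a positive non-increasing $g$.

***The median heuristic.*** Let $\sigma_0$ be the unique median of the distance between two independent samples from $\Gamma$. Construct $\tilde q$ for the RBF kernel of bandwidth $\sigma_0$. By continuity, $\tilde M\succ0$ for all bandwidths in a neighborhood of $\sigma_0$, and this neighborhood does not depend on $\varepsilon$.

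The median distance after vanilla PCA does not depend on $p$, and it tends to $\sigma_0$ as $\varepsilon\to0$. It therefore lies in that neighborhood once $\varepsilon$ is small. ∎

## C Proofs of Theorems 2 and 5

***Theorem 2.*** Let $\dim\mathcal S\le k$ with $d+k\le r/2$, and take $\Pi$ from Lemma 3. By (6) and $\eta$-stability,
$$\Pi(G+H)\Pi\succeq(D-d\eta/2)\,\Pi.$$
Take the trace against $\Pi A\Pi\succeq0$, noting that $\operatorname{tr}(\Pi A\Pi)\ge r-d-k\ge r/2$. Lemma 3 and the inequality $D\ge h/2$ yield
$$h\le d\eta+\frac{8\lambda\,\mathcal E(\mathcal S)}r+\frac{4\big(\delta+4\lambda(d+k)\big)\sqrt{m_4}}{r}\sqrt h.$$
An inequality $h\le a+a'\sqrt h$ implies $h\le2a+a'^2$. Hence
$$h\le2d\eta+\frac{16\lambda\,\mathcal E(\mathcal S)}r+\frac{16m_4\big(\delta+4\lambda(d+k)\big)^2}{r^2}.\tag{11}$$

For (B), take $\mathcal S=\{0\}$. Then $k=0$ and $\mathcal E(\mathcal S)=2m_2$, and (10) gives the constants.

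For (A), we may assume that $r$ is large, since (3) covers bounded $r$. Apply Lemma 4(A) with $L$ within a factor of two of $r^{1/(2d+2)}$. Then $d+k\le r/2$, and (11) becomes
$$h\le2d\eta+C\Big(\frac1{rL^2}+\frac{L^{2d}+\delta^2}{r^2}\Big)\le2d\eta+C\Big(r^{-\frac{d+2}{d+1}}+\frac{\delta^2}{r^2}\Big).\qquad∎$$

***Theorem 5.*** Assumption 1 gives $0\preceq\Sigma\preceq\lambda I$. For horizontal $U$,
$$\mathrm{Hess}f[U,U]=2\operatorname{tr}(U^\top U\,V^\top\Sigma V)-2\operatorname{tr}(U^\top\Sigma U)\le2\lambda\|U\|_F^2.$$
So $V_{k+1}$ is $\frac{2\lambda+1}{\rho_k}$-stable for $h$. By Theorem 2,
$$h(V_{k+1})\le2d(2\lambda+1)/\rho_k+\tau_*,$$
which is at most $\tau$ once $\rho_k\ge\bar\rho$. Every round with $h(V_{k+1})>\tau$ either multiplies the penalty by $\theta_\rho$ or raises it to $\rho_{\max}\ge\bar\rho$. The count follows. ∎

## D Proof of Theorem 3

The upper bound is Theorem 2(A) with $A=I_p$ and $\eta=0$. For the lower bound, we concentrate the negative curvature in $N$ auxiliary coordinates. We then use $N$ rare, well-separated clusters to make the term $\|JU\|_w^2$ outweigh it there.

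***The data.*** Set
$$L=\lfloor p^{1/(2d+2)}\rfloor,\quad N=L^d,\quad n=p-d-N,\quad a=\frac1{4dL^{d+2}},\quad\varepsilon=\frac{c_0N}p.$$
Here $c_0\le1/4$ is a small positive rational, fixed below. Since $L^{2d+2}\le p$, we have $\varepsilon\le4dc_0a$. Enumerate $\{1,\dots,L\}^d$ as $z_1,\dots,z_N$.

In group $s$, draw $(Z,Y)\in\mathbb R^d\times\mathbb R^N$ from the following mixture.

1. For each $j$, with probability $a$: $Z=\pm z_j$ with a uniform sign, and $Y=(-1)^se_j/(2\sqrt a)$.
2. With probability $1/4$: $Z=0$. The vector $Y$ is uniform on $\{\pm1\}^N$ if $s=0$, and $Y=0$ if $s=1$.
3. With probability $\varepsilon$: $Y=0$. The vector $Z$ is $0$ if $s=0$, and uniform on $\{\pm e_1,\dots,\pm e_d\}$ if $s=1$.
4. With the remaining probability: $Z=0$ and $Y=0$.

Case 1 has total probability $Na\le1/4$, so the mixture is well defined. Also $|Z|^2+|Y|^2\le2dL^{d+2}\le p$ for large $p$. Let
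$$X=(Z,Y,R\Theta),\qquad R^2=p-|Z|^2-|Y|^2,$$
where $\Theta$ is independent and uniform on $\{\pm e_1,\dots,\pm e_n\}$.

Each group is invariant under $Z\mapsto-Z$ and under $\Theta\mapsto-\Theta$. Its second moment matrix is therefore block diagonal. The three blocks have norms at most $Na\cdot dL^2+\varepsilon\le1/2$, $1/2$ and $p/n$, respectively. So the pair is normalized for large $p$. The supports are finite and all probabilities are rational, so both groups are empirical distributions of finite datasets.

***The value at $V_0=[I_d;0]$.*** The laws of $Z$ differ only through case 3. Hence
$$F=\varepsilon F_0,\qquad F_0(\omega)=1-\frac1d\sum_{l=1}^d\cos\omega_l\ge0.$$
It follows that $h(V_0)=\varepsilon^2\|F_0\|_w^2\ge c\,c_0^2\,p^{-(d+2)/(d+1)}$.

The witness is $\varphi=\varepsilon\varphi_0$, where $\varphi_0$ is even and does not depend on $p$. By symmetry,
$$\nabla^2\varphi_0(0)=-\int\omega\omega^\top F_0\,w=-\gamma I_d\qquad\text{for some }\gamma>0.$$
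Since $\nabla\varphi$ is odd, invariance under $Z\mapsto-Z$ and Lemma 1 show that $V_0$ is a critical point.

***The first term of (5).*** Write a horizontal vector as $U=[0;B_1;B_2]$. Let $\beta_1,\dots,\beta_N\in\mathbb R^d$ be the rows of $B_1$. Only case 1 contributes to $JU$, and
$$JU(\omega)=i\sqrt a\;\omega\cdot T(\omega),\qquad T(\omega)=\sum_j\beta_j\cos(\omega\cdot z_j).$$
The map $T$ is $2\pi$-periodic in each coordinate. So the values of $\omega\cdot T(\omega)$ at $\omega$ and at $\omega+2\pi e_l$ differ by $2\pi T_l(\omega)$. For each $l$, this gives
$$\int_{[0,4\pi]^d}|\omega\cdot T|^2\ge2\pi^2\int_{[0,2\pi]^d}T_l^2.$$
The cosines are orthogonal on $[0,2\pi]^d$, each with squared norm $(2\pi)^d/2$. The density $w$ is bounded below on $[0,4\pi]^d$. Averaging over $l$, we obtain
$$\|JU\|_w^2\ge c_1a\|B_1\|_F^2.$$

***The remaining terms of (5).*** Cross terms between $B_1$ and $B_2$ vanish because $\mathbb E\Theta=0$. Cases 1 and 4 contribute equally in the two groups, so they cancel. Case 3 contributes at most $C_1\varepsilon^2\|U\|_F^2$ in absolute value, by (4) and $p/n\le2$. In case 2, $R^2$ equals $p-N$ in group 0 and $p$ in group 1. Its contribution is exactly
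$$-\frac{\gamma\varepsilon}4\|B_1\|_F^2+\frac{\gamma\varepsilon N}{4n}\|B_2\|_F^2.$$

Altogether,
$$\tfrac12\mathrm{Hess}\,h[U,U]\ge\Big(c_1a-\frac{\gamma\varepsilon}4-C_1\varepsilon^2\Big)\|B_1\|_F^2+\varepsilon\Big(\frac{\gamma N}{4p}-C_1\varepsilon\Big)\|B_2\|_F^2.$$
The constants $c_1,C_1,\gamma$ depend on neither $c_0$ nor $p$. Since $\varepsilon=c_0N/p\le4dc_0a$, both brackets are positive for small $c_0$. Thus $V_0$ is a local minimizer. ∎

## E Proof of Theorem 4

### E.1 Part (A)

By (1), applied with $\sigma=t/2$, it suffices to treat the integrated kernel. Let
$$\psi(z)=\log\Big(1+\frac{e^{|z|^2/4}}p\Big),\qquad\theta(z)=\frac{e^{|z|^2/4}}{p+e^{|z|^2/4}},\qquad\alpha=\frac{4\lambda m_2}p.$$
The function (2) is $h+2\alpha\int\psi\,d\mu$. Let $V$ be any of its local minimizers. One exists by compactness.

Direct differentiation gives
$$z\cdot\nabla\psi=\frac{\theta|z|^2}2,\qquad0\le\Delta\psi=\frac{d\theta}2+\frac{\theta(1-\theta)|z|^2}4.$$
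Consequently,
$$\tfrac34\,z\cdot\nabla\psi-\Delta\psi\ \ge\ \theta\Big(\frac{|z|^2}8-\frac d2\Big)\ \ge\ \theta-\frac Cp\ \ge\ \tfrac12\mathbf 1_{|z|^2>4\log p}-\frac Cp.\tag{12}$$
For the middle inequality, the bracket is at least $1$ when $|z|^2\ge4d+8$, and otherwise $\theta\le e^{d+2}/p$.

Set $H'=\int\Delta\psi\,xx^\top d\mu\succeq0$ and $D'=\int z\cdot\nabla\psi\,d\mu\ge0$. Differentiating twice along the geodesics of Lemma 1, local minimality gives
$$u^\top\big(G+H+\alpha H'-(D+\alpha D')I\big)u\ge0\qquad\text{whenever }V^\top u=0.$$

Take $\mathcal S$ from Lemma 4(B) and $\Pi$ from Lemma 3. For large $p$, we have $\operatorname{tr}\Pi\ge3p/4$. Also $\operatorname{tr}(\Pi H')\le\operatorname{tr}H'=p\int\Delta\psi\,d\mu$. Take the trace of the last display against $\Pi$, and use $D\ge h/2$ and Lemma 3 with $A=I$. This gives
$$\frac{3p}8h+\alpha p\int\big(\tfrac34z\cdot\nabla\psi-\Delta\psi\big)d\mu\le2\lambda m_2\,\mu(|z|^2>4\log p)+\frac{2\lambda}p+C(\log p)^d\sqrt h.$$
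By (12) and $\alpha p=4\lambda m_2$, the tail terms cancel. We are left with
$$h\le\frac C{p^2}+\frac{C(\log p)^d}p\sqrt h,$$
and hence $h\le C(\log p)^{2d}/p^2$. ∎

### E.2 Part (B)

Let $\Theta$ be uniform on the unit sphere of $\mathbb R^n$, and put $\Phi(y)=\mathbb E\cos(\sqrt y\,\Theta_1)$. We have $\mathbb E\Theta_1^2=1/n$ and $\mathbb E\Theta_1^4\le3/n^2$. The inequalities $\cos u\ge1-u^2/2$ and $u\sin u\ge u^2-u^4/6$ then give
$$\Phi(y)\ge\frac12,\qquad-\Phi'(y)\ge\frac1{4n}\qquad\text{for }0\le y\le n.\tag{13}$$

Take $n=p-1$, and let
$$X_0=(0,\sqrt p\,\Theta),\qquad X_1=(1,\sqrt{p-1}\,\Theta).$$
This pair is normalized for large $p$. Given $V$, put $a=V^\top e_1\in\mathbb R^d$ and $y=|\omega|^2-(a\cdot\omega)^2\ge0$. Then
$$F(\omega)=\Phi(py)-e^{ia\cdot\omega}\,\Phi((p-1)y).$$
Let $|\omega|\le1/2$. By (13), comparing the moduli of the two terms gives $|F|\ge y/(4p)$. Taking imaginary parts gives $|F|\ge|a\cdot\omega|/4$. Averaging these bounds, we get $|F|\ge|\omega|^2/(8p)$.

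Integrating over $|\omega|\le1/2$ yields both $h(V)\ge c/p^2$ and $h(V)\ge c|a|^2$. For uniformly random $V$ we have $\mathbb E|a|^2=d/p$, which completes the proof. ∎

**Remark.** Take instead $n=p$, $X_0=\sqrt p\,\Theta$ and $X_1=\sqrt{p-\delta}\,\Theta$, with $0\le\delta\le p$. Then $\delta(I_p)=\delta$, and (13) gives $|F(\omega)|\ge\delta|\omega|^2/(4p)$ for $|\omega|\le1$. So $h(V)\ge c\,\delta^2/p^2$ for every $V$, and the last term of Theorem 2(A) is necessary.
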